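# A Short Convergence Proof For Quadratic Programming By Sequential Hot-Starts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson, Kirches, and Wächter solve a strictly convex quadratic program (QP) through hot-starts of a strictly convex reference QP, used either for iterative refinement or to precondition a linear solver. A short proof of both of their convergence theorems is given, with no added hypotheses. If the subproblems are feasible, the preconditioners are nonsingular, and the linear solver meets their assumptions, every convergent infinite run has an optimal limit. The preconditioned method converges locally to a strictly complementary solution at which both constraint matrices have full row rank on the free variables. Plain refinement does so under an additional contraction condition. The proof expresses all subproblems through one function, which is continuous everywhere and affine near such a solution. It needs no sensitivity theorem, only the optimality conditions of convex QPs and linear algebra.

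**Keywords:** quadratic programming – hot starts – iterative refinement – preconditioner – strict complementarity – local convergence

## 1 Introduction

Consider the quadratic program

$$\min_{d\in\mathbb R^n}\ \tfrac12 d^TWd+g^Td\qquad\text{s.t.}\qquad Ad+c=0,\quad d\ge\ell, \tag{1}$$

with $A\in\mathbb R^{m\times n}$. Suppose that an active-set solver has already solved a reference QP of the same form with matrices $\widetilde W$ and $\widetilde A$. Throughout, $W$ and $\widetilde W$ are symmetric and positive definite. Further QPs with the reference matrices can be *hot-started*, that is, solved by reusing the existing factorization. Johnson, Kirches, and Wächter [8] give two methods that solve (1) by a sequence of such QPs. The first is an iterative refinement scheme. The second, called `iQP`, switches to a preconditioned linear solver when the active set repeats.

This note gives a simpler proof of the convergence theorem for `iQP` [8, Theorem 2], and with it a proof of the theorem for the refinement scheme [8, Theorem 1]. We write the optimality conditions of (1) and of both kinds of subproblem in terms of a single function $\Psi$. Limits are optimal because $\Psi$ is continuous. For local convergence, we first write down the entire run of a method that solves only linear equations. For a good starting point, this run lies in a neighborhood on which $\Psi$ is affine, and it is therefore also the run of the QP method.

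### 1.1 Motivation

The analysis in [8] invokes the sensitivity theory of nonlinear programming [4] to identify the active set of the refinement QP. It then derives a one-step error bound from a system that includes the bound multipliers, and applies this bound on nested neighborhoods. The preconditioning QP needs a separate argument about the signs of its bound multipliers, and the optimality of limits uses a convergent subsequence of multipliers. In the proof below, the identity (10) replaces the sensitivity theorem, the error bound, and the separate sign argument. There is only one neighborhood, and no compactness argument.

The closest other results concern sequential quadratic programming with inexact derivatives [2], of which the refinement scheme is an instance. Diehl et al. [3] prove stability of the active set and linear convergence under a contraction condition; see also [6, Theorem 3.1] and [5]. Tran Dinh et al. [11] use strong regularity, and Nurkanović [10] uses a stability theorem for parametric nonlinear programs. These last two analyses dispense with strict complementarity but restrict the error in the matrices. None of these results covers the inner loop of `iQP`, whose local convergence requires no such restriction. For that method we know of no proof besides the one in [8].

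Our two tools are classical. Writing complementarity as a componentwise minimum or maximum is standard in semismooth Newton methods (see, e.g., [7]), and $\|\Psi(x,0)\|_2$ already appears in [8] as a termination measure. Solving the equations of a fixed active set and checking the inequalities afterwards is the idea behind the sensitivity theory in [4] and the critical regions in [1]. What we add is their joint application to both subproblems and to a whole run at once.

**Structure of the Article.** Section 2 introduces the subproblems and the function $\Psi$. Section 3 contains the only lemma and treats iterative refinement. Section 4 proves the theorem for `iQP`, and Section 5 concludes.

**Notation.** We write $x=(d,\lambda)\in\mathbb R^{n+m}$, where $\lambda$ holds the equality multipliers. Index sets as superscripts select subvectors and submatrices; in $A^{\mathcal F}$ they select columns. The active set of $x$ is $\mathcal A(x)=\{l\le n: d^{(l)}=\ell^{(l)}\}$. For a given $\mathcal A\subseteq\{1,\dots,n\}$, we denote its complement in $\{1,\dots,n\}$ by $\mathcal F$ and its complement in $\{1,\dots,n+m\}$ by $\mathcal E$. Minima and inequalities of vectors are componentwise, and vector norms are Euclidean.

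## 2 Subproblems for the Hot-Started Solver

We collect the data in

$$K=\begin{bmatrix}W&A^T\\A&0\end{bmatrix},\qquad \widetilde K=\begin{bmatrix}\widetilde W&\widetilde A^T\\ \widetilde A&0\end{bmatrix},\qquad b=(g,c),\qquad L=(\ell,-\infty,\dots,-\infty), \tag{2}$$

where $L$ has $n+m$ components. By a *solution* of a QP we mean a minimizer together with optimal multipliers for the equality constraints.

### 2.1 Refinement and Preconditioning

The *refinement QP* at $x=(d,\lambda)$ is

$$\min_p\ \tfrac12p^T\widetilde Wp+(g+Wd+A^T\lambda)^Tp\qquad\text{s.t.}\qquad \widetilde Ap+c+Ad=0,\quad d+p\ge\ell. \tag{3}$$

For a guess $\mathcal A$ of the optimal active set, `iQP` fixes $x^{\mathcal A}=\ell^{\mathcal A}$ and applies an iterative solver to

$$(Kx+b)^{\mathcal E}=0. \tag{4}$$

This is a linear system for $x^{\mathcal E}$ with matrix $M=K^{\mathcal E\mathcal E}$. Its preconditioner is $\widetilde M=\widetilde K^{\mathcal E\mathcal E}$, so the linear solver supplies vectors $\rho=(r,s)$ and asks for $z$ with

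$$\widetilde Mz^{\mathcal E}=\rho,\qquad z^{\mathcal A}=0. \tag{5}$$

In order to detect a wrong guess, `iQP` answers this request by solving the *preconditioning QP*

$$\min_p\ \tfrac12p^T\widetilde Wp-r^Tp^{\mathcal F}+\big((g+Wd+A^T\lambda)^{\mathcal A}\big)^Tp^{\mathcal A}\qquad\text{s.t.}\qquad\widetilde Ap-s=0,\quad p^{\mathcal A}\ge0, \tag{6}$$

where $x=(d,\lambda)$ is the current iterate of the linear solver. Problems (3) and (6) are QPs (20) and (31) of [8]. We write their solutions as $z=(p,p^\lambda)$.

### 2.2 Optimality Conditions

We use one textbook fact [9, Chapters 12 and 16]: a feasible QP with positive definite Hessian has exactly one minimizer, and the Karush–Kuhn–Tucker (KKT) conditions are necessary and sufficient for optimality. Define the continuous function

$$\Psi(x,z)=\min\{\,x+z-L,\ \ Kx+b+\widetilde Kz\,\}\in\mathbb R^{n+m}. \tag{7}$$

In the first $n$ components, $\Psi=0$ says that the two arguments are nonnegative and complementary. In the last $m$ components, it says that the second argument vanishes. The KKT conditions thus read

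$$x\text{ solves (1)}\iff\Psi(x,0)=0, \tag{8a}$$

$$z\text{ solves (3)}\iff\Psi(x,z)=0, \tag{8b}$$

$$z\text{ solves (6)}\iff\Psi(x,z)^{\mathcal A}=0\ \text{ and }\ (\widetilde Kz)^{\mathcal E}=\rho, \tag{8c}$$

where (8c) uses $x^{\mathcal A}=\ell^{\mathcal A}$. In each case, the multiplier of a bound is the corresponding component of the second argument in (7).

## 3 Iterative Refinement

The first method of [8] uses QP (3) alone.

> **Algorithm 1** Iterative refinement
>
> 1: Choose $x_0\ge L$.
> 2: **for** $i=0,1,2,\dots$ **do**
> 3: &emsp; Compute a solution $z_i$ of (3) at $x_i$, with bound multipliers $\mu_{i+1}$.
> 4: &emsp; Set $x_{i+1}=x_i+z_i$.

Let $x_*$ solve (1) with bound multipliers $\mu_*$, and take $\mathcal A=\mathcal A(x_*)$. We call $x_*$ *regular* if $\mu_*^{\mathcal A}>0$ and both $A^{\mathcal F}$ and $\widetilde A^{\mathcal F}$ have full row rank. These are the local hypotheses of [8].

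At a regular solution, $M$ is nonsingular. Indeed, $M(u,v)=0$ gives $u^TW^{\mathcal F\mathcal F}u=-v^TA^{\mathcal F}u=0$, so $u=0$, and then $v=0$ by the rank condition. The same holds for $\widetilde M$. With the indices ordered as $(\mathcal A,\mathcal E)$, we may therefore define

$$N=\begin{bmatrix}I&0\\K^{\mathcal E\mathcal A}&M\end{bmatrix},\qquad \widetilde N=\begin{bmatrix}I&0\\\widetilde K^{\mathcal E\mathcal A}&\widetilde M\end{bmatrix},\qquad G=I-\widetilde N^{-1}N=\begin{bmatrix}0&0\\ \ast&I-\widetilde M^{-1}M\end{bmatrix}. \tag{9}$$

The following lemma shows that, near $x_*$, small solutions of linear equations solve the two subproblems.

**Lemma 1** *Let $x_*$ be a regular solution and $\mathcal A=\mathcal A(x_*)$. There is $\delta>0$ such that every pair in $B=\{(x,z):\|x-x_*\|\le\delta,\ \|z\|\le\delta\}$ has the following properties.*

*i) $(x+z)^{\mathcal E}>L^{\mathcal E}$.*

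*ii) If $N(x-x_*)+\widetilde Nz=0$, then $z$ is the only solution of (3), and $\mathcal A(x+z)=\mathcal A$.*

*iii) If $x^{\mathcal A}=\ell^{\mathcal A}$ and $z$ satisfies (5), then $z$ is the only solution of (6).*

**Proof.** At $(x_*,0)$, the first argument in (7) is zero on $\mathcal A$ and positive (possibly infinite) on $\mathcal E$. The second is positive on $\mathcal A$ and zero on $\mathcal E$. Choose $\delta$ so that, in every component, the positive argument remains positive and larger than the other one throughout $B$. Then *i)* holds, and the minimum selects the first argument on $\mathcal A$ and the second on $\mathcal E$. That is,

$$\Psi(x,z)=N(x-x_*)+\widetilde Nz\qquad\text{on }B. \tag{10}$$

In case *ii)*, this gives (8b), and the rows in $\mathcal A$ together with *i)* give $\mathcal A(x+z)=\mathcal A$. In case *iii)*, it gives $\Psi(x,z)^{\mathcal A}=0$, so (8c) holds.

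In either case, let $z'$ be any solution of the same QP. Its first $n$ components agree with those of $z$, because the minimizer is unique. Hence $(z'-z)^{\mathcal A}=0$ and $(x+z')^{\mathcal E}>L^{\mathcal E}$. The rows in $\mathcal E$ of (8b) or (8c) now yield $(\widetilde Kz')^{\mathcal E}=(\widetilde Kz)^{\mathcal E}$. Thus $\widetilde N(z'-z)=0$, and $z'=z$. $\square$

For a starting point $x_0$, consider the explicit sequences

$$y_i=x_*+G^i(x_0-x_*),\qquad w_i=y_{i+1}-y_i. \tag{11}$$

Since $\widetilde N(G-I)=-N$, every pair $(y_i,w_i)$ satisfies the equation in Lemma 1*ii)*.

**Theorem 1** *Let every QP (3) encountered by Algorithm 1 be feasible.*

*i) If $x_i\to x_*=(d_*,\lambda_*)$, then $d_*$ is the unique minimizer of (1), with optimal multipliers $\lambda_*$.*

*ii) Let $x_*$ be a regular solution at which $I-\widetilde M^{-1}M$ has spectral radius less than one. If some iterate is close enough to $x_*$, then $(x_i,\mu_i)\to(x_*,\mu_*)$.*

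**Proof.** To *i)*: We have $\Psi(x_i,x_{i+1}-x_i)=0$ by (8b). Continuity gives $\Psi(x_*,0)=0$, and (8a) applies.

To *ii)*: We may take the close iterate to be $x_0$. By (9), $G^i\to0$. In particular, the powers of $G$ are bounded, so all pairs $(y_i,w_i)$ lie in $B$ when $x_0$ is close enough to $x_*$. Lemma 1*ii)* and induction give $(x_i,z_i)=(y_i,w_i)$, which tends to $(x_*,0)$. Finally, $\mu_{i+1}$ consists of the first $n$ components of $Kx_i+b+\widetilde Kz_i$, and so it tends to $\mu_*$. $\square$

The condition $\|I-\widetilde M^{-1}M\|<1$ imposed in [8], in any induced norm, implies the spectral condition used here.

## 4 Acceleration By a Linear Solver

Algorithm 2 is the method `iQP` of [8] in our notation. All inner iterates have $\bar x_j^{\mathcal A}=\ell^{\mathcal A}$.

> **Algorithm 2** (`iQP`) Refinement with a preconditioned linear solver
>
> 1: Choose $x_0\ge L$. Set $\mathcal A_{-1}=\mathcal A(x_0)$ and `flag` $\leftarrow$ false.
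> 2: **for** $i=0,1,2,\dots$ **do**
> 3: &emsp; Compute a solution $z_i$ of (3) at $x_i$, and set $\mathcal A_i=\mathcal A(x_i+z_i)$.
> 4: &emsp; **if** $\mathcal A_i=\mathcal A_{i-1}$ and `flag` is true **then**
> 5: &emsp;&emsp; Set `flag` $\leftarrow$ false and $\mathcal A\leftarrow\mathcal A_i$. Start the linear solver for (4) at $\bar x_0^{\mathcal E}=x_i^{\mathcal E}$.
> 6: &emsp;&emsp; **for** $j=0,1,2,\dots$ **do**
> 7: &emsp;&emsp;&emsp; Obtain the request $\rho_j$. Compute a solution $\bar z_j$ of (6) for $\bar x_j$ and $\rho_j$.
> 8: &emsp;&emsp;&emsp; **if** $\bar z_j^{\mathcal A}\ne0$, set $x_{i+1}=\bar x_j$ and **break**.
> 9: &emsp;&emsp;&emsp; Pass $\bar z_j$ to the linear solver and obtain $\bar x_{j+1}$.
> 10: &emsp;&emsp;&emsp; **if** $\bar x_{j+1}\not\ge L$, set $x_{i+1}=\bar x_j$ and **break**.
> 11: &emsp;&emsp;&emsp; **if** $\bar x_{j+1}$ solves (4), **return** $\bar x_{j+1}$.
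> 12: &emsp; **else**
> 13: &emsp;&emsp; Set $x_{i+1}=x_i+z_i$ and `flag` $\leftarrow$ true.
> 14: &emsp; **if** $x_{i+1}$ solves (1), **return** $x_{i+1}$.

For a given system (4), the requests and iterates of the linear solver are determined by its starting point and the answers it has received. We call a run *exact* if every answer satisfies (5). The following are the requirements of [8, Assumptions 1].

**Assumptions 1** *Exact runs of the linear solver, with iterates $u_j$, requests $\rho_j$, and answers $v_j$, behave as follows.*

*i) If $\widetilde M$ is nonsingular and $u_j$ converges, then the limit solves (4), $v_j\to0$, and $\rho_j\to0$.*

*ii) If $M$ and $\widetilde M$ are nonsingular, then $u_j$ tends to the solution $u_*$ of (4), for every $u_0$.*

*iii) If $M$ and $\widetilde M$ are nonsingular, then there is a constant $C$, independent of $u_0$ and $j$, with*

$$\max\{\|u_j-u_*\|,\ \|v_j\|,\ \|\rho_j\|\}\le C\|u_0-u_*\|.$$

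We can now prove the main theorem. Its local part needs no contraction condition.

**Theorem 2** *Let Assumptions 1 hold. Suppose that all subproblems encountered by Algorithm 2 are feasible, that $\widetilde M$ is nonsingular whenever Step 7 is reached, and that the algorithm never returns in Step 11 or 14.*

*i) If Step 13 occurs infinitely often and $x_i\to x_*$, then $x_*$ solves (1).*

*ii) If Step 13 occurs only finitely often, then the algorithm enters an inner loop that it never leaves. If the iterates $\bar x_j$ of this loop tend to $x_*$, then $x_*$ solves (1).*

*iii) If $x_*$ is a regular solution and $x_0$ is close enough to $x_*$, then the algorithm enters an inner loop with $\mathcal A=\mathcal A(x_*)$ that it never leaves, and $\bar x_j\to x_*$.*

*In each case, $x_*=(d_*,\lambda_*)$ consists of the unique minimizer of (1) and optimal multipliers.*

**Proof.** To *i)*: The equation $\Psi(x_i,x_{i+1}-x_i)=0$ holds for infinitely many $i$. Hence $\Psi(x_*,0)=0$, and (8a) applies.

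To *ii)*: After each exit from an inner loop, `flag` is false, so the next outer iteration executes Step 13. There are thus only finitely many outer iterations, and the last one stays in its inner loop.

In this loop $\bar z_j^{\mathcal A}=0$ for all $j$, so the run is exact by (8c). Assumption 1*i)* gives $\bar z_j\to0$ and $(Kx_*+b)^{\mathcal E}=0$. Since $x_*\ge L$ by Step 10, we have $\Psi(x_*,0)^{\mathcal E}=0$. By (8c) and continuity, also $\Psi(x_*,0)^{\mathcal A}=\lim_j\Psi(\bar x_j,\bar z_j)^{\mathcal A}=0$. Again (8a) applies.

To *iii)*: Let $\mathcal A=\mathcal A(x_*)$. Then $M$ and $\widetilde M$ are nonsingular, and $x_*$ solves (4). Take $y_i$ and $w_i$ from (11), and note that $y_1^{\mathcal A}=\ell^{\mathcal A}$ by (9). Independently of Algorithm 2, let $(u_j,\rho_j,v_j)$ be the exact run from $u_0=y_1$. By (11) and Assumption 1*iii)*, the distances of the pairs

$$(y_0,w_0),\quad(y_1,w_1),\quad(u_0,v_0),\quad(u_1,v_1),\quad(u_2,v_2),\ \dots \tag{12}$$

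from $(x_*,0)$ are bounded by one fixed multiple of $\|x_0-x_*\|$. For $x_0$ close enough to $x_*$, all of them lie in $B$.

We check that Algorithm 2 follows the list (12). By Lemma 1*ii)*, iteration $i=0$ finds $z_0=w_0$ and $\mathcal A_0=\mathcal A$. As `flag` is false, Step 13 sets $x_1=y_1$. In the same way, iteration $i=1$ finds $\mathcal A_1=\mathcal A$. Now `flag` is true, so the inner loop starts at $\bar x_0=u_0$.

Suppose that the linear solver has so far received the answers $v_0,\dots,v_{j-1}$. Then its iterate is $u_j$ and its request is $\rho_j$, so Lemma 1*iii)* gives $\bar z_j=v_j$. Step 8 therefore does not break, and $\bar x_{j+1}=u_{j+1}$. Step 10 does not break either, by Lemma 1*i)* at $(u_{j+1},0)\in B$. By induction, the loop is never left and $\bar x_j=u_j$ for all $j$. Assumption 1*ii)* gives $\bar x_j\to x_*$. $\square$

## 5 Conclusions

Both convergence theorems of [8] follow from two properties of the function (7). It is continuous, which makes limits optimal. It is affine near a regular solution, which makes the QP methods reproduce the runs of their linear counterparts.

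The proofs also show that the local statements need fewer hypotheses than were listed. In Theorems 1*ii)* and 2*iii)*, a solution of each subproblem is exhibited, so feasibility need not be assumed. Nonsingularity of the preconditioner follows from regularity. The conditions on $\rho_j$ in Assumptions 1 are not used anywhere. Strict complementarity is needed for (10), and we make no claim about convergence to degenerate solutions or from remote starting points.
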